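# Geometric Analysis of Matrix Sensing over Graphs up to the Sharp Ω-RIP Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix sensing over graphs (MSoG) asks for a low-rank matrix from a general loss that depends only on the entries indexed by a random graph. Zhang, Chen and Lavaei proved the strict saddle property for this problem when the Ω-RIP constant satisfies $\delta<1/16$ and the sampling rate satisfies $np\gtrsim\mu^2r^3\kappa^2\log n$. We show that the threshold for $\delta$ is $1/2$. For every $\delta<1/2$, a regularized factorization has the strict saddle property once
$$np\ \ge\ C_\delta\,\mu r\,\min\{\mu r+\log n,\ \kappa\log n\}.$$
The loss may be non-quadratic, may couple the entries, and may depend on the graph. The first rate is free of the condition number $\kappa$ and comes from a regularizer that needs no knowledge of the spectrum. For every $\delta>1/2$, we give an instance that has a spurious local minimum with high probability.

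## 1 Introduction

Many estimation tasks seek a positive semi-definite (PSD) matrix $M^*\in\mathbb R^{n\times n}$ of rank $r\ll n$ that minimizes a given loss. The Burer–Monteiro approach writes the unknown as $UU^T$ with $U\in\mathbb R^{n\times r}$, which saves memory but gives up convexity. Local search on the factored problem is usually justified by the strict saddle property: away from the solutions, either the gradient is large or the Hessian has a negative direction. We first recall what is known for two classical models.

### 1.1 Matrix sensing and the RIP condition

A loss has the restricted isometry property (RIP) with constant $\delta$ if its curvature along low-rank matrices $K$ lies within $(1\pm\delta)\|K\|_F^2$. Spurious second-order critical points can occur at $\delta=1/2$ [2], and they are excluded for $\delta<1/2$ [3, 4, 5]. These results do not cover partial observation, because a loss that ignores an entry has no RIP.

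McRae [6] recently showed that, for quadratic losses, the upper curvature bound is needed only on the tangent space at $M^*$. His theorem requires a curvature ratio below about $1.42$, and its lower isometry hypothesis fails for sampled entries.

### 1.2 Matrix completion and the incoherence condition

In matrix completion, each entry is revealed with probability $p$ and the loss is the squared error. Let $P$ project onto the range of $M^*$. The matrix is *$\mu$-incoherent* if $\|Pe_i\|^2\le\mu r/n$ for all $i$, where $1\le\mu\le n/r$. Recovery requires $np\gtrsim\mu r\log n$ [10].

With a penalty on the row norms of $U$, the landscape is benign [7, 8]. The best published rate we know for this is $np\gtrsim\mu r\kappa\log n+\mu^2r^2\kappa^2$, due to Chen and Li [9]. Particular algorithms come close to the information limit [11] or attain it [12]. They need the entries themselves, and their guarantees do not describe a global landscape.

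### 1.3 Motivating example: Matrix sensing over graphs

Suppose that each node of a network reports mixtures of the entries on its incident edges. Suppose also that the total loss has curvature between $m_1$ and $m_2$ in those entries. Zhang, Chen and Lavaei [1] introduced the MSoG problem and the Ω-RIP condition for such settings. After rescaling, the constant here is $\delta=(m_2-m_1)/(m_2+m_1)$.

Their main theorem assumes $\delta<1/16$, that is, $m_2/m_1<17/15$. They gave a counterexample at $\delta=1/2$ and asked for better bounds on both $\delta$ and $p$. Our result allows every ratio $m_2/m_1<3$.

### 1.4 Problem formulation and contributions

Let $\Omega\subset[n]\times[n]$ be symmetric, with each pair $i\le j$ included independently with probability $p$. For a regularizer $g$, we study
$$\min_{U\in\mathbb R^{n\times r}}\ \ell(U):=\frac1p f\big[(UU^T)_\Omega;M^*_\Omega\big]+g(U)\tag{1}$$
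under the standing assumptions of [1].

**Assumption 1.** The loss $f$ is of class $C^2$.

**Assumption 2.** We have $M^*\succeq0$ and $\operatorname{rank}M^*=r$.

**Assumption 3.** The map $M\mapsto f(M_\Omega;M^*_\Omega)$ attains its minimum at $M^*$.

**Theorem 1** (Informal). *If $\delta<1/2$ and $np\gtrsim\mu r\min\{\mu r+\log n,\kappa\log n\}$, then for a suitable $g$, problem (1) has the strict saddle property with high probability.*

**Theorem 2** (Informal). *The constant $1/2$ cannot be increased at any sampling rate $np\gtrsim\log n$.*

The main step is Lemma 1. It shows that the sharp constant can be certified by rescaling $U$ and by moving inside the range of $M^*$. We therefore never need an upper bound on the sampled norm outside one fixed subspace. We then show that the regularizer supplies the missing lower bound for the error $UU^T-M^*$.

### 1.5 Notation

The nonzero eigenvalues of $M^*$ are $\sigma_1^*\ge\dots\ge\sigma_r^*$. We set $\kappa=\sigma_1^*/\sigma_r^*$, $\beta=\mu r/n$ and $P_\perp=I-P$. The range of $M^*$ is $\mathcal Z$, and the tangent space is $\mathcal T=\{T=T^T:P_\perp TP_\perp=0\}$.

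We write $\operatorname{dist}(U)$ for the Frobenius distance from $U$ to $\{Z:ZZ^T=M^*\}$. The operator norm is $\|\cdot\|_2$, and $\|\cdot\|$ is the Euclidean norm of a vector. With $\omega_{ij}$ the indicator of $\Omega$, let $K_\Omega=(\omega_{ij}K_{ij})$ and
$$\langle K,K'\rangle_\Omega=\frac1p\sum_{i,j}\omega_{ij}K_{ij}K'_{ij},\qquad\|K\|_\Omega^2=\langle K,K\rangle_\Omega,\qquad\Xi_{ij}=\frac{\omega_{ij}}p-1 .$$
Finally, $F(M)=p^{-1}f(M_\Omega;M^*_\Omega)$, and $n\ge2$.

## 2 Ω-RIP Condition and Regularizers

**Definition 1** (Ω-RIP [1]). The loss satisfies the $(\delta,\Omega)$-RIP$_{2r,2r}$ condition if, for all $M,K$ of rank at most $2r$,
$$(1-\delta)\|K\|_\Omega^2\le\nabla^2F(M)[K,K]\le(1+\delta)\|K\|_\Omega^2 .$$

In place of the regularizer of [1], we take $g(U)=\lambda\sum_i\rho_i(U)^2$ with one of the choices
$$\rho_i(U)=\min_{\|x\|^2\le\beta}\|U^T(e_i-x)\|^2,\tag{2}$$
$$\rho_i(U)=\big(\|U^Te_i\|-\alpha\big)_+^2,\qquad\alpha^2=\beta\sigma_1^*.\tag{3}$$

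Choice (3) is the penalty of [7, 8, 9]. It measures the distance from each row to a fixed ball. Choice (2) replaces the ball by the ellipsoid with shape matrix $\beta U^TU$. It vanishes exactly when every leverage score of $U$ is at most $\beta$. Evaluating it takes one eigendecomposition of $U^TU$ and one scalar equation per row.

Leverage scores were penalized on the Grassmannian in the local analysis of [13]. The penalty built from (2) is $C^2$ on all of $\mathbb R^{n\times r}$, including rank-deficient points. Both penalties vanish when $UU^T=M^*$.

## 3 Theoretical Results

### 3.1 Global landscape: Strict saddle property

**Definition 2.** Problem (1) has the $(\theta,\zeta,\gamma)$-*strict saddle property* if every $U$ satisfies at least one of $\operatorname{dist}(U)\le\theta$, $\|\nabla\ell(U)\|_F\ge\zeta$ and $\lambda_{\min}[\nabla^2\ell(U)]\le-\gamma$.

**Theorem 3.** *There is an absolute constant $c_0>0$, and for each $\delta\in[0,1/2)$ there are $C_\delta,c_\delta>0$, with the following property. Set $\varepsilon=c_0(1/2-\delta)$ and $\lambda=\varepsilon/\beta$. Let $M^*$ be $\mu$-incoherent, and suppose that either*

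*(a) $g$ is given by (2) and $np\ge C_\delta\,\mu r(\mu r+\log n)$, or*

*(b) $g$ is given by (3) and $np\ge C_\delta\,\mu r\kappa\log n$.*

*Then, with probability at least $1-n^{-3}$, the following holds for all losses that satisfy Assumptions 1–3 and the $(\delta,\Omega)$-RIP$_{2r,2r}$ condition for the realized $\Omega$. Every $U\in\mathbb R^{n\times r}$ satisfies*
$$\lambda_{\min}[\nabla^2\ell(U)]\le-c_\delta\sigma_r^*\qquad\text{or}\qquad\|\nabla\ell(U)\|_F\ge c_\delta\sigma_r^*\min\big\{\operatorname{dist}(U),\sqrt{\sigma_r^*}\big\}.$$
*In particular, every second-order critical point has $UU^T=M^*$. Moreover, (1) has the $\big(\zeta/(c_\delta\sigma_r^*),\ \zeta,\ c_\delta\sigma_r^*\big)$-strict saddle property for all $0<\zeta\le c_\delta(\sigma_r^*)^{3/2}$.*

| Result | Constant | Sufficient order of $np$ |
|---|---|---|
| Chen and Li [9] | $\delta=0$ | $\mu r\kappa\log n+\mu^2r^2\kappa^2$ |
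| Full observation [4, 5] | $\delta<1/2$ | requires $p=1$ |
| Zhang, Chen and Lavaei [1] | $\delta<1/16$ | $\mu^2r^3\kappa^2\log n$ |
| Theorem 3(a) | $\delta<1/2$ | $\mu r\log n+\mu^2r^2$ |
| Theorem 3(b) | $\delta<1/2$ | $\mu r\kappa\log n$ |

The rate has the optimal order $\mu r\log n$ if $\mu r=O(\log n)$, for any $\kappa$. It also has this order if $\kappa=O(1)$, for any rank. The curvature margin does not shrink with $\zeta$, whereas the margin stated in [1] is $\Theta(\zeta^2/\sigma_r^*)$.

**Remark 1.** Part (a) uses the graph only through (10) and (11) below, so it holds for any deterministic graph with those two properties.

**Remark 2.** The theorem also holds when all ordered pairs are sampled independently. On symmetric matrices, $\|\cdot\|_\Omega^2$ is then the average of the squared norms of the two graphs given by the upper and lower triangles. The final argument uses only (10) and (12), and both are preserved by this averaging.

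### 3.2 Tightness of the Ω-RIP condition

The counterexample in [1] has a maximally coherent ground truth and is guaranteed only with probability about $0.38$. The next one satisfies the hypotheses of Theorem 3 on $M^*$ and $\Omega$. It combines the extremal configuration of [2] with block weights of the kind used by Cheng and Ge [17].

**Theorem 4.** *Fix $\delta\in(1/2,1)$ and $\varepsilon>0$. Let $n$ be even and $M^*=\mathbf 1\mathbf 1^T$, so that $r=\mu=\kappa=1$. Choose $\chi\in\{\pm1\}^n$ orthogonal to $\mathbf 1$, and set*
$$f(M_\Omega;M^*_\Omega)=\frac12\sum_{(i,j)\in\Omega}(1+\delta\chi_i\chi_j)(M_{ij}-1)^2 .$$
*This loss satisfies the $(\delta,\Omega)$-RIP$_{2,2}$ condition for every $\Omega$. If $np\ge C(\delta,\varepsilon)\log n$ and $\lambda=\varepsilon/\beta$, then with probability at least $1-n^{-3}$, problem (1) has a spurious local minimum for both (2) and (3).*

## 4 Conclusion

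Observing a matrix through a sparse random graph does not lower the RIP threshold: it remains $1/2$ for general losses. The required sampling rate can be made independent of $\kappa$, or linear in $\mu r$. We have not obtained both at once. Whether $np\gtrsim\mu r\log n$ suffices for MSoG when $\mu r\gg\log n$ and $\kappa\gg1$ is left open.

## References

[1] H. Zhang, Y. Chen, J. Lavaei. Geometric analysis of matrix sensing over graphs. NeurIPS, 2023.

[2] R. Y. Zhang, C. Josz, S. Sojoudi, J. Lavaei. How much restricted isometry is needed in nonconvex matrix recovery? arXiv:1805.10251.

[3] R. Y. Zhang, S. Sojoudi, J. Lavaei. Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery. arXiv:1901.01631.

[4] R. Y. Zhang. Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789. See also arXiv:2104.10790.

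[5] Y. Bi, H. Zhang, J. Lavaei. Local and global linear convergence of general low-rank matrix recovery problems. AAAI, 2022.

[6] A. D. McRae. Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146.

[7] R. Ge, J. D. Lee, T. Ma. Matrix completion has no spurious local minimum. arXiv:1605.07272.

[8] R. Ge, C. Jin, Y. Zheng. No spurious local minima in nonconvex low rank problems: A unified geometric analysis. arXiv:1704.00708.

[9] J. Chen, X. Li. Model-free nonconvex matrix completion: Local minima analysis and applications in memory-efficient kernel PCA. arXiv:1711.01742.

[10] E. Candès, T. Tao. The power of convex relaxation: Near-optimal matrix completion. IEEE Trans. Inf. Theory, 2010.

[11] J.-F. Cai, X. Lu, J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048.

[12] E. Hariri. Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139.

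[13] R. Keshavan, A. Montanari, S. Oh. Matrix completion from a few entries. IEEE Trans. Inf. Theory, 2010.

[14] I. Haviv, O. Regev. The restricted isometry property of subsampled Fourier matrices. SODA, 2016.

[15] W. Burstein, A. Iosevich, B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568.

[16] B. Kulis, M. Sustik, I. Dhillon. Low-rank kernel learning with Bregman matrix divergences. JMLR, 2009.

[17] Y. Cheng, R. Ge. Non-convex matrix completion against a semi-random adversary. arXiv:1803.10846.

[18] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. ICML, 2016.

[19] E. Candès, B. Recht. Exact matrix completion via convex optimization. Found. Comput. Math., 2009.

[20] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[21] J. Lei, A. Rinaldo. Consistency of spectral clustering in stochastic block models. Ann. Statist., 2015.

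# Appendix

The letters $C,c$ denote positive absolute constants that do not depend on $c_0$, and $c_0$ is taken sufficiently small. We write $M=UU^T$ and $E=M-M^*$. Three published results are used.

* **Factor distance** [18, Lemma 5.4]. For all $U\in\mathbb R^{n\times r}$,
$$\|E\|_F^2\ge2(\sqrt2-1)\,\sigma_r^*\operatorname{dist}(U)^2.\tag{4}$$
* **Matrix Chernoff bound** [20]. Suppose independent PSD operators in dimension $d$ have norm at most $R$, and their sum has mean $I$. For $\varepsilon\in(0,1)$, the sum is within $\varepsilon$ of $I$ in operator norm, except with probability $2d\exp(-\varepsilon^2/(3R))$.
* **Random graphs** [21, Theorem 5.2]. If $np\ge\log n$, then $\|\Xi\|_2\le C\sqrt{n/p}$ with probability at least $1-n^{-5}$. Loops change this norm by at most $1/p$.

## A Proof of Theorem 3

Set $L=\infty$ in case (a) and $L=\sigma_1^*/\varepsilon$ in case (b). Let $\bar U$ be $U$ with its singular values capped at $\sqrt L$, and put
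$$\bar e=\|\bar U\bar U^T-M^*\|_F .$$
In case (a), $\bar e=\|E\|_F$.

### A.1 Test directions

A *test family* consists of a matrix $W\in\mathbb R^{n\times r}$ with columns in $\mathcal Z$, and finitely many matrices $V_k=b_kv_k^T$ with $b_k\in\mathcal Z$ and unit $v_k\in\mathbb R^r$. It defines
$$T_0=M^*-\sum_kb_kb_k^T-UW^T-WU^T,\qquad T_k=UV_k^T+V_kU^T\quad(k\ge1).$$
All these matrices lie in $\mathcal T$. The *cost* of the family is $\|T_0\|_F^2+\frac32\sum_{k\ge1}\|T_k\|_F^2$.

**Lemma 1.** *The infimum $\mathcal C$ of the cost is at most $\frac34(1+2\sigma_1^*/L)\,\bar e^2$.*

*Proof.* As in [3, 4], we use convex duality.

**Step 1: the dual matrix.** The pairs $(M^*-T_0,\frac32\sum_k\|T_k\|_F^2)$ form a convex cone. On its closure, the function $(Y,\tau)\mapsto\|M^*-Y\|_F^2+\tau$ is coercive, so it attains the value $\mathcal C$ at some $(Y,\tau)$. Put $S=M^*-Y$.

Optimality gives $2\langle S,Y'\rangle\le\tau'$ for every $(Y',\tau')$ in the cone, with equality at $(Y,\tau)$. Hence
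$$\mathcal C=2\langle S,M^*\rangle-\|S\|_F^2,\qquad PSU=0,\qquad\tfrac23\|v\|^2\,b^TSb\le\|Uv\|^2+(b^TUv)^2\tag{5}$$
for all unit $b\in\mathcal Z$ and all $v\in\mathbb R^r$.

Let $\xi_1,\dots,\xi_r$ be an orthonormal eigenbasis of $PSP$ on $\mathcal Z$, with eigenvalues $h_a$. Define
$$\Lambda_a=\xi_a^TM^*\xi_a,\qquad s_a=P_\perp S\xi_a,\qquad\vartheta=(1+2\sigma_1^*/L)^{-1},\qquad\eta_a=\tfrac23\vartheta h_a .$$
Let $\mathcal I=\{a:0<h_a\le2\sigma_1^*\}$. Since $0\le\Lambda_a\le\sigma_1^*$, we have $2h_a\Lambda_a-h_a^2\le0$ outside $\mathcal I$. Using $\vartheta^2\le\vartheta$, we get
$$\vartheta\,\mathcal C\le\sum_{a\in\mathcal I}\Big(3\eta_a\Lambda_a-\tfrac94\eta_a^2-2\vartheta^2\|s_a\|^2\Big).\tag{6}$$
If $\mathcal I$ is empty, we are done. Otherwise, relabel so that $1\in\mathcal I$ and $\eta_1=\max_{a\in\mathcal I}\eta_a$.

**Step 2: reduction to $r\times r$ matrices.** Put $p_a=\bar U^T\xi_a$ and $N=\bar U^TP_\perp\bar U$. We can write $\bar U=UK$, where $K$ is symmetric and $I\preceq K^2+\bar U^T\bar U/L$.

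Applying (5) to $b=\xi_1$ and the vectors $Kv$ gives $\frac23h_1K^2\preceq\bar U^T\bar U+p_1p_1^T$. Since $h_1\le2\sigma_1^*$, it follows that
$$\eta_1I\preceq\bar U^T\bar U+p_1p_1^T=N+\sum_{a=1}^rp_ap_a^T+p_1p_1^T.\tag{7}$$
The identity $PS\bar U=0$ gives $h_ap_a=-(P_\perp\bar U)^Ts_a$. So for $a\in\mathcal I$, the vector $p_a$ lies in the range of $N$, and $\|s_a\|^2\ge h_a^2\,p_a^TN^+p_a$.

Splitting $\bar U\bar U^T-M^*$ into blocks along $\mathcal Z$ gives
$$\bar e^2\ge\sum_{a\in\mathcal I}\big[(\Lambda_a-\|p_a\|^2)^2+2p_a^TNp_a\big]+\|N\|_F^2 .$$
Combine this with (6), and use $y^2\ge4\eta_ay-4\eta_a^2$ for $y=\Lambda_a-\|p_a\|^2$. The result is
$$\bar e^2-\tfrac43\vartheta\,\mathcal C\ge\sum_{a\in\mathcal I}\Big[p_a^T(2N+6\eta_a^2N^+-4\eta_aI)p_a-\eta_a^2\Big]+\|N\|_F^2.\tag{8}$$

**Step 3: the right side of (8) is nonnegative.** For $x>0$, let $\phi_a(x)=2x+6\eta_a^2/x-4\eta_a$. Then $\phi_a\ge(4\sqrt3-4)\eta_a\ge2\eta_a$. Moreover,
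$$\phi_1(x)-4\eta_1=2(x-\eta_1)(x-3\eta_1)/x\ge0\qquad(0<x\le\eta_1).$$
Let $\Pi$ be the spectral projector of $N$ for the interval $[0,\eta_1]$. Put $y_1=\sqrt2\,\Pi p_1$ and $y_a=\Pi p_a$ for $2\le a\le r$. The two bounds on $\phi_a$ show that the $a$-th bracket in (8) is at least $2\eta_a\|y_a\|^2-\eta_a^2$.

Let $B=[y_1\ \cdots\ y_r]$. Compressing (7) to the range of $\Pi$, and using $N\succeq\eta_1I$ on its complement, gives $N+BB^T\succeq\eta_1I$. Since $B$ is square, there is an orthogonal $O$ with $O^TBB^TO=B^TB$. The diagonal entries $n_a$ of $O^TNO$ therefore satisfy $n_a\ge\eta_1-\|y_a\|^2$. Hence
$$\|N\|_F^2\ge\sum_{a\in\mathcal I}(2\eta_an_a-\eta_a^2)\ge\sum_{a\in\mathcal I}\big(\eta_a^2-2\eta_a\|y_a\|^2\big).$$
Adding this to the bounds on the brackets completes the proof. ∎

The strict saddle property also needs bounds on the size of the directions. Put $s=\varepsilon\sigma_r^*$.

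**Lemma 2.** *If $M\ne M^*$, there are a test family of cost at most $(\frac34+C\varepsilon)\bar e^2$ and a matrix $D\in\mathbb R^{n\times r}$ such that*
$$UD^T+DU^T=E+T_0+\sum_kV_kV_k^T,$$
$$\sum_k\|V_k\|_F^2\le\frac{\bar e^2}{3s},\qquad\|D\|_F\le\frac{\|E\|_F+2\bar e+\bar e^2/s}{\sqrt s}.$$

*Proof.* Since $L>\sigma_1^*$, we have $\bar e>0$. Append the $r$ rows of $(sI-U^TU)_+^{1/2}$ to $U$, and pad $M^*$ with zeros. We mark the enlarged objects by tildes. Then $\tilde U^T\tilde U\succeq sI$.

Suppose that $m$ eigenvalues of $U^TU$ lie below $s$. Each such eigenvalue $\sigma$ adds $2\sigma(s-\sigma)+(s-\sigma)^2\le s^2$ to both $\bar e^2$ and $\|E\|_F^2$. The Hoffman–Wielandt inequality gives $\bar e^2\ge m(\sigma_r^*-s)^2$, so the total increase is at most $4\varepsilon^2\bar e^2$.

Lemma 1 now gives a family for $\tilde U$ of cost at most $(\frac34+C\varepsilon)\bar e^2\le\bar e^2$. Its appended rows are zero. It is therefore also a family for $U$, and $T_0,T_k$ are the upper left blocks of $\tilde T_0,\tilde T_k$. The bound on $\sum_k\|V_k\|_F^2$ follows from $\|\tilde T_k\|_F^2\ge2s\|b_k\|^2$.

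The equation
$$\tilde U\tilde D^T+\tilde D\tilde U^T=\tilde E+\tilde T_0+\sum_kb_kb_k^T$$
is solved by $\tilde U/2-W$. Its solution of least norm is orthogonal to $\tilde UA$ for all skew-symmetric $A$, so $\tilde U^T\tilde D$ is symmetric. The left side then has squared norm
$$2\|\tilde U\tilde D^T\|_F^2+2\|\tilde U^T\tilde D\|_F^2\ge2s\|\tilde D\|_F^2.$$
The right side has norm at most $\|E\|_F+2\bar e+\bar e^2/s$. Take $D$ to be the first $n$ rows of $\tilde D$. ∎

### A.2 The regularizers

For $T\in\mathcal T$, the decomposition $T=PT+P_\perp TP$ and incoherence give
$$\|\operatorname{diag}T\|\le2\sqrt\beta\,\|T\|_F.\tag{9}$$

We next describe the minimizer in (2). Let $Q_t=M(M+tI)^{-1}$ for $t>0$, and let $Q_0$ project onto the range of $M$. Put $t_i=0$ if $\|Q_0e_i\|^2\le\beta$. Otherwise, let $t_i>0$ be the unique root of $\|Q_te_i\|^2=\beta$. Define $x_i=Q_{t_i}e_i$ and $w_i=e_i-x_i$.

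Then $Mw_i=t_ix_i$, which is the optimality condition for (2). Hence $\rho_i=w_i^TMw_i$, and $\rho_i>0$ exactly when $t_i>0$.

The next lemma shows that $\rho=(\rho_i)_i$ approximates the diagonal of $E$, although it is computed without $M^*$.

**Lemma 3.** *For the choice (2) and every symmetric $K$,*

1. $\|(w_i^TKw_i)_i-\operatorname{diag}K\|\le8\sqrt\beta\,\|K\|_F$;
2. $\|(w_i^TM^*w_i)_i\|\le9\sqrt\beta\,\|E\|_F$;
3. $\|\rho-\operatorname{diag}E\|\le17\sqrt\beta\,\|E\|_F$.

*Proof.* We first claim that $\|\sum_ia_ix_ix_i^T\|_F\le6\sqrt\beta\,\|a\|$ for all $a\in\mathbb R^n$. The squared left side equals $\sum_{i,j}a_ia_j\langle x_i,x_j\rangle^2$, so we may assume $a\ge0$.

For $u\in(0,1)$, let $x_i^u$ be the projection of $e_i$ onto the eigenspaces where $Q_{t_i}>u$. Then $x_i=\int_0^1x_i^u\,du$ and $\|x_i^u\|\le\sqrt\beta/u$.

Work in an eigenbasis of $M$ with decreasing eigenvalues. There, $x_i^u$ keeps an initial segment of the coordinates of $e_i$. So the symmetric matrix $\sum_ia_ix_i^u(x_i^u)^T$ agrees with $\sum_ia_ix_i^ue_i^T$ on and below the diagonal. Consequently,
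$$\Big\|\sum_ia_ix_i^u(x_i^u)^T\Big\|_F^2\le2\sum_ia_i^2\|x_i^u\|^2\le2\beta\|a\|^2/u^2 .$$
The quantity $\|\sum_ia_ix_ix_i^T\|_F^{1/2}$ is the Schatten 4-norm of the matrix with columns $\sqrt{a_i}\,x_i$. By the triangle inequality, it is at most $(2\beta\|a\|^2)^{1/4}\int_0^1u^{-1/2}du$. This proves the claim, since $4\sqrt2\le6$.

By duality, $\|(x_i^TKx_i)_i\|\le6\sqrt\beta\|K\|_F$. Part 1 follows from $w_i^TKw_i-K_{ii}=x_i^TKx_i-2x_i^TKe_i$.

For part 2, the vector $Pe_i$ is feasible in (2), so $(x_i-Pe_i)^TMw_i\ge0$. Also, $(x_i-Pe_i)^TM^*w_i=-w_i^TM^*w_i$. Therefore
$$0\le w_i^TM^*w_i\le(x_i-Pe_i)^TEw_i=(x_i-Pe_i)^TEe_i+x_i^TEPe_i-x_i^TEx_i .$$
As vectors indexed by $i$, the three terms have norms at most $2$, $1$ and $6$ times $\sqrt\beta\|E\|_F$. Part 3 follows from $\rho_i=w_i^TEw_i+w_i^TM^*w_i$. ∎

**Lemma 4.** *In both cases, $g$ is $C^2$. For each $U$ there is a symmetric matrix $G$ such that, with $\dot M=UV^T+VU^T$,*

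1. $\langle\nabla g(U),V\rangle=\langle G,\dot M\rangle$ *for all $V$;*
2. $\nabla^2g(U)[V,V]\le2\langle G,VV^T\rangle+C\varepsilon\|\dot M\|_F^2$ *whenever $\dot M\in\mathcal T$;*
3. $2\langle G,E+T\rangle\ge g(U)-C\varepsilon(\bar e^2+\|T\|_F^2)$ *for all $T\in\mathcal T$.*

*Proof.* **Case (a).** Fix $i$ and drop the index. On the open set $\{\rho>0\}$, the implicit function theorem shows that $t$, $x$ and $\rho$ are smooth. Differentiating along $V$ gives $\dot Mw=(M+tI)\dot x+\dot t\,x$ and $x^T\dot x=0$. Hence
$$\dot\rho=w^T\dot Mw,\qquad\ddot\rho=2\|V^Tw\|^2-2\dot x^T\dot Mw .$$
Since $\|w\|\le1$ and $\|U^Tw\|^2=\rho=t\,x^Tw\le t$, we have
$$0\le\dot x^T(M+tI)\dot x=\dot x^T\dot Mw\le\|(M+tI)^{-1/2}\dot Mw\|^2\le4\|V\|_F^2 .$$
So on this set, the gradient and Hessian of $\rho^2$ have norms at most $4\rho^{3/2}$ and $24\rho$. The function $\sqrt\rho$ is 2-Lipschitz by (2). It follows that $\rho^2$ is $C^2$ everywhere, with both derivatives zero on $\{\rho=0\}$.

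With the $w_i$ frozen, the function $U'\mapsto\lambda\sum_i\|U'^Tw_i\|^4$ lies above $g$ and touches it at $U$. It thus has the same gradient there, and its Hessian dominates that of $g$. Taking $G=2\lambda\sum_i\rho_iw_iw_i^T$ gives part 1 and
$$\nabla^2g(U)[V,V]\le2\langle G,VV^T\rangle+2\lambda\sum_i(w_i^T\dot Mw_i)^2 .$$
By Lemma 3 and (9), $\|(w_i^TTw_i)_i\|\le10\sqrt\beta\|T\|_F$ on $\mathcal T$. Since $\lambda\beta=\varepsilon$, this proves part 2. With Lemma 3(2), it also gives
$$2\langle G,E+T\rangle\ge4\lambda\|\rho\|^2-40\lambda\sqrt\beta\,\|\rho\|\,(\|E\|_F+\|T\|_F).$$
Part 3 follows from Young's inequality.

**Case (b).** Here $g=\lambda\sum_i\psi(M_{ii})$, where $\psi(x)=(\sqrt x-\alpha)_+^4$ is $C^2$ and $\psi''\le3$. Take $G=\lambda\operatorname{Diag}(\psi'(M_{ii}))$. Parts 1 and 2 follow from the chain rule and (9).

We have $0\le\psi'(M_{ii})\le2\rho_i$. Since $M_{ii}^*\le\alpha^2$, we also have $\psi'(M_{ii})E_{ii}\ge2\rho_i^2$. Thus
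$$2\langle G,E+T\rangle\ge4\lambda\|\rho\|^2-8\lambda\sqrt\beta\,\|\rho\|\,\|T\|_F,$$
which gives part 3. ∎

### A.3 The sampled norm

Each element of the standard orthonormal basis of symmetric matrices has a projection onto $\mathcal T$ of squared norm at most $2\beta$. The matrix Chernoff bound with $R=2\beta/p$ therefore gives the tangent space isometry of [19]. In both cases, with probability at least $1-n^{-5}$,
$$\big|\,\|T\|_\Omega^2-\|T\|_F^2\,\big|\le\varepsilon\|T\|_F^2\qquad(T\in\mathcal T).\tag{10}$$
In case (a), we may assume $np\ge C\varepsilon^{-6}\mu^2r^2$. Then, with probability at least $1-n^{-5}$,
$$\|\Xi\|_2\le\nu:=\varepsilon^3/\beta.\tag{11}$$

Put $\mathcal E^2=\|E\|_\Omega^2+g(U)$. The aim of this subsection is to prove, for all $U$,
$$\bar e^2\le(1+C\varepsilon)\,\mathcal E^2,\qquad\sigma_r^*\operatorname{dist}(U)^2\le C\mathcal E^2.\tag{12}$$

**Lemma 5.** *In case (a), the bounds (10) and (11) imply (12).*

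*Proof.* We use the following inequality, as in [9]. It results from applying (11) to the vectors $a_i\otimes a_i'$ and $b_j\otimes b_j'$:
$$\Big|\sum_{i,j}\Xi_{ij}\langle a_i,b_j\rangle\langle a_i',b_j'\rangle\Big|\le\nu\Big(\sum_i\|a_i\|^2\|a_i'\|^2\Big)^{1/2}\Big(\sum_j\|b_j\|^2\|b_j'\|^2\Big)^{1/2}.\tag{13}$$

Write $E=T+N$, where $T\in\mathcal T$, $N=AA^T$ and $A=P_\perp U$. Let $d=\operatorname{diag}N$. By (13), $\|N\|_\Omega^2\ge\|N\|_F^2-\nu\|d\|^2$.

It remains to bound the cross term. Let $V^*$ be an orthonormal basis matrix of $\mathcal Z$, and put $H=(I-P/2)TV^*$ and $X=H(V^*)^T$. Then $T=X+X^T$ and $\|H\|_F\le\|E\|_F$. Since $\langle X,N\rangle=0$,
$$\langle T,N\rangle_\Omega=2\sum_{i,j}\Xi_{ij}X_{ij}N_{ij}.$$
Applying (10) to $e_iy^T+ye_i^T$ with $y\in\mathcal Z$ gives $p^{-1}\sum_j\omega_{ij}y_j^2\le4\|y\|^2$. Hence $\|X\|_\Omega\le2\|H\|_F$.

Let $y_i=N(N+\nu d_iI)^{-1}e_i$ if $d_i>0$, and $y_i=0$ otherwise. The spectral theorem gives
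$$\|y_i\|^2\le1/\nu,\qquad N(e_i-y_i)=\nu d_iy_i,\qquad\|A^T(e_i-y_i)\|^2\le d_i .$$
Split $N=N'+N''$, where
$$N'_{ij}=\langle y_i,Ne_j\rangle,\qquad N''_{ij}=\langle A^T(e_i-y_i),A^Te_j\rangle.$$
For the first part, (13) gives
$$\Big|\sum_{i,j}\Xi_{ij}X_{ij}N'_{ij}\Big|\le\sqrt{\nu\beta}\,\|H\|_F\|N\|_F .$$
For the second, $\|N''\|_F^2\le\nu\|d\|^2$, and then (13) gives $\|N''\|_\Omega^2\le2\nu\|d\|^2$. Hence
$$\Big|\sum_{i,j}\Xi_{ij}X_{ij}N''_{ij}\Big|\le\|X\|_\Omega\|N''\|_\Omega+\|X\|_F\|N''\|_F\le4\sqrt\nu\,\|d\|\,\|H\|_F .$$
Together with (10), these bounds yield
$$\|E\|_\Omega^2\ge(1-C\varepsilon)\|E\|_F^2-16\sqrt\nu\,\|d\|\,\|E\|_F-\nu\|d\|^2 .$$

Lemma 3(3) and (9) give $\|d\|\le\|\rho\|+19\sqrt\beta\|E\|_F$. Since $\nu=\varepsilon^2\lambda$, we get $\sqrt\nu\|d\|\le\varepsilon\sqrt g+C\varepsilon\|E\|_F$. Thus $\|E\|_\Omega^2\ge(1-C\varepsilon)\|E\|_F^2-C\varepsilon g$. This proves the first bound in (12), and (4) gives the second. ∎

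For case (b), we need a uniform lower bound that costs only one logarithm. The decomposition into levels below follows Haviv and Regev [14]. Entropic descent was used to save a logarithm for subsampled Fourier matrices by Burstein, Iosevich and Krause [15]. Our argument is of the same kind, with the LogDet update of [16].

**Lemma 6.** *Fix $Z\in\mathbb R^{n\times r}$ with rows of norm at most $1$, and let $\varepsilon\le1/9$. With probability at least $1-n^{-5}$, the following holds for every $\mathcal A\subset[n]$, every $B\in\mathbb R^{n\times r}$ with rows of norm at most $1$, and every $N\succeq0$ with diagonal at most $1$. If $X$ is $ZB^T+BZ^T+N$ with the rows and columns in $\mathcal A$ set to zero, then*
$$\|X\|_\Omega^2\ge(1-C\varepsilon)\|X\|_F^2-\frac{C\tau\log n}{\varepsilon^3p},\qquad\tau:=\|B\|_F^2+\operatorname{tr}N+|\mathcal A| .$$

*Proof.* It suffices to prove the bound with $\tau+1$ in place of $\tau$. This is clear for $\tau\ge1$, and the case $\tau=0$ is trivial. If $0<\tau<1$, then $\mathcal A$ is empty, and we apply that bound to $(B,N)/\sqrt\tau$ and rescale.

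**Step 1: encoding.** Let $z_i,b_i$ be the rows of $Z,B$, and put $\Sigma_*=I+N$. Start from $\hat B=0$ and $\Sigma=I$. For $m=0,\dots,\lceil\log_2n\rceil$, set $\gamma_m=2^{-m}$ and repeat the following corrections until neither applies.

* Suppose $|\langle z_i,b_j-\hat b_j\rangle|>\gamma_m$. Add $\pm\gamma_mz_i$ to $\hat b_j$, using the sign of this inner product.
* Suppose $y=e_i\pm e_j$ with $i\ne j$, and put $a=y^T\Sigma_*y\in[2,6]$ and $q=y^T\Sigma y$. If $|a-\min(q,6)|>\gamma_m$, move $\min(q,6)$ by $\gamma_m$ towards $a$ and call the result $q'$. Add $(1/q'-1/q)yy^T$ to $\Sigma^{-1}$.

The first correction lowers $\|B-\hat B\|_F^2$ by at least $\gamma_m^2$. The second keeps $\Sigma$ positive definite, because $1+(1/q'-1/q)q=q/q'>0$. It lowers the nonnegative potential
$$\operatorname{tr}(\Sigma^{-1}\Sigma_*)-\log\det(\Sigma^{-1}\Sigma_*)-n$$
by $\int_q^{q'}(a-x)x^{-2}dx\ge\gamma_m^2/72$. This potential is initially at most $\operatorname{tr}N$. So the numbers $k_m$ of corrections at the levels $m$ satisfy
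$$\sum_m\gamma_m^2k_m\le72\tau.\tag{14}$$

For $i<j$ outside $\mathcal A$, put $y_\pm=e_i\pm e_j$. At the end of level $m$, define
$$X^m_{ij}=\langle z_i,\hat b_j\rangle+\langle z_j,\hat b_i\rangle+\tfrac14\big[\min(y_+^T\Sigma y_+,6)-\min(y_-^T\Sigma y_-,6)\big].$$
Then $|X^m_{ij}-X_{ij}|\le3\gamma_m$.

**Step 2: levels.** Assign $(i,j)$ to the first level $m$ at which $|X^m_{ij}|\ge\gamma_m/\varepsilon$. Let $h^m_{ij}=(X^m_{ij})^2$ for pairs assigned to level $m$, and $h^m_{ij}=0$ for all other pairs. For a pair assigned to $m$,
$$(1-3\varepsilon)^2h^m_{ij}\le X_{ij}^2\le(1+3\varepsilon)^2h^m_{ij},\qquad h^m_{ij}\le H_m:=9\gamma_m^2/\varepsilon^2.\tag{15}$$
The last bound uses $|X^{m-1}_{ij}|<2\gamma_m/\varepsilon$ if $m\ge1$, and $|X_{ij}|\le3$ if $m=0$.

Unassigned pairs have $|X_{ij}|\le2/(n\varepsilon)$, and $\sum_iX_{ii}^2\le8\tau$. These entries contribute at most $4\varepsilon^{-2}+8\tau$ to $\|X\|_F^2$.

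**Step 3: union bound.** The array $h^m$ is determined by $m$, the set $\mathcal A$, and the level, type, indices and signs of the corrections made so far. This record is a word of length $L_m=1+|\mathcal A|+\sum_{m'\le m}k_{m'}$ over an alphabet of size at most $n^C$.

For a fixed $h\in[0,H]$ and $t=2\varepsilon/H$, we have $\mathbb Ee^{-t\omega_{ij}h}\le e^{-t(1-\varepsilon)ph}$. So a fixed array with entries in $[0,H]$ satisfies
$$\sum_{i<j}\omega_{ij}h_{ij}\ge(1-\varepsilon)p\sum_{i<j}h_{ij}-\frac{Hx}{2\varepsilon}$$
except with probability $e^{-x}$.

Apply this to each word that can occur, with $H=H_m$ and with $x$ equal to a large constant times $\log n$ times the length of the word. The total failure probability is at most $n^{-5}$. By (14), $\sum_m\gamma_m^2L_m\le C(\tau+1)$. Summing over $m$ and using (15) proves the lemma. ∎

**Lemma 7.** *In case (b), the bounds (12) hold for all $U$ with probability at least $1-n^{-5}$.*

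*Proof.* Fix $Z$ with $ZZ^T=M^*$. Its rows have norm at most $\alpha$. Since (12) depends only on $UU^T$, we may rotate $U$ so that $\Delta=U-Z$ has $\|\Delta\|_F=\operatorname{dist}(U)$.

Put $R=\alpha/\varepsilon^2$, and let $\mathcal A$ be the set of rows with $\|\Delta_i\|>R$. A subscript $\mathcal A$ keeps those rows and zeroes the others. Define
$$\Delta'=\Delta-\Delta_{\mathcal A},\qquad U'=Z+\Delta',\qquad e'=\|U'U'^T-M^*\|_F,\qquad a^2=\sigma_1^*\|\Delta_{\mathcal A}\|_F^2 .$$
On $\mathcal A$ we have $\sqrt{\rho_i}\ge\|\Delta_i\|-2\alpha\ge\|\Delta_i\|/2$. Hence $g\ge\lambda R^2\|\Delta_{\mathcal A}\|_F^2/16$. Together with (4) for $U'$, this gives
$$a\le4\varepsilon^{3/2}\sqrt g,\qquad\sigma_r^*\|\Delta\|_F^2\le3e'^2+2a^2.\tag{16}$$

Let $X$ be $E$ with the rows and columns in $\mathcal A$ set to zero. Then $\|X\|_F^2=e'^2-2\|Z_{\mathcal A}\Delta'^T\|_F^2$. To bound the last term, note that
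$$\Delta'^T\Delta'\preceq4\sigma_1^*I+2(U'^TU'-\sigma_1^*I)_+,\qquad\|(U'^TU'-\sigma_1^*I)_+\|_F\le e'.$$
Also, $\|Z_{\mathcal A}^TZ_{\mathcal A}\|_F^2\le\sigma_1^*\|Z_{\mathcal A}\|_F^2\le a^2$. Therefore
$$\|X\|_F^2\ge e'^2-8a^2-4ae'.$$

Apply Lemma 6 to the fixed matrix $Z/R$, with $B=\Delta'/R$ and $N=BB^T$. Here $\tau\le2\|\Delta\|_F^2/R^2$. If $np\ge\varepsilon^{-8}\mu r\kappa\log n$, then rescaling gives
$$\|E\|_\Omega^2\ge\|X\|_\Omega^2\ge(1-C\varepsilon)\|X\|_F^2-C\varepsilon\sigma_r^*\|\Delta\|_F^2 .$$
With (16), we obtain $\mathcal E^2\ge(1-C\varepsilon)(e'^2+g)$. This and (16) prove the second bound in (12).

Finally, capping singular values is a projection onto a convex set, so $\|\bar U-\bar U'\|_F\le\|\Delta_{\mathcal A}\|_F$. The matrix $\bar U'\bar U'^T$ is the projection of $U'U'^T$ onto $\{K\preceq LI\}$, a convex set containing $M^*$. Hence
$$\bar e\le e'+2\sqrt L\,\|\Delta_{\mathcal A}\|_F\le e'+8\varepsilon\sqrt g\le(1+C\varepsilon)\,\mathcal E .\qquad∎$$

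### A.4 Completion of the proof

*Proof of Theorem 3.* Work on the event where (10) and (12) hold. This event does not depend on $f$. Assume $M\ne M^*$, since otherwise there is nothing to prove. Take the test family and the matrix $D$ from Lemma 2, and put $X=E+T_0$.

Consider the symmetric matrices with range in $\operatorname{range}(U)+\mathcal Z$. They form a linear space of matrices of rank at most $2r$, which contains $E$, $X$, the $T_k$, and the segment from $M^*$ to $M$.

By Assumption 3, $\nabla F(M^*)=0$. Polarize the Ω-RIP condition on this space and integrate along the segment. This gives
$$2\langle\nabla F(M),X\rangle\ge2\langle E,X\rangle_\Omega-2\delta\|E\|_\Omega\|X\|_\Omega\ge(1-\delta^2)\|E\|_\Omega^2-\|T_0\|_\Omega^2 .$$
The second step uses $2\delta\|E\|_\Omega\|X\|_\Omega\le\delta^2\|E\|_\Omega^2+\|X\|_\Omega^2$.

The chain rule, Lemmas 2 and 4, and the bounds (10) and (12) now give
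$$\begin{aligned}
2\langle\nabla\ell(U),D\rangle-\sum_k\nabla^2\ell(U)[V_k,V_k]
&\ge2\langle\nabla F(M)+G,X\rangle-\sum_{k\ge1}\Big[(1+\delta)\|T_k\|_\Omega^2+C\varepsilon\|T_k\|_F^2\Big]\\
&\ge(1-\delta^2)\,\mathcal E^2-\big(\tfrac34+C\varepsilon\big)\bar e^2\\
&\ge\big(\tfrac14-\delta^2-C\varepsilon\big)\mathcal E^2\ \ge\ \varepsilon\,\mathcal E^2 .
\end{aligned}$$
The last step holds because $\frac14-\delta^2\ge\varepsilon/(2c_0)$ and $c_0$ is small.

It remains to bound the directions. If $\|U\|_2^2\le L$, then $\|E\|_F=\bar e\le2\mathcal E$. Otherwise $\operatorname{dist}(U)\ge\sqrt{\sigma_1^*}$, and
$$\|E\|_F\le2\sqrt{\sigma_1^*}\operatorname{dist}(U)+\operatorname{dist}(U)^2\le3\operatorname{dist}(U)^2\le C\mathcal E^2/\sigma_r^* .$$
In both cases, Lemma 2 gives
$$\sum_k\|V_k\|_F^2\le\mathcal E^2/s,\qquad\|D\|_F\le C(\mathcal E+\mathcal E^2/s)/\sqrt s .$$

Suppose that $\lambda_{\min}[\nabla^2\ell(U)]>-\varepsilon s/2$. Then $2\langle\nabla\ell(U),D\rangle\ge\varepsilon\mathcal E^2/2$, and so
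$$\|\nabla\ell(U)\|_F\ge c\,\varepsilon\sqrt s\,\min\{\mathcal E,s\}\ge c\,\varepsilon^{5/2}\sigma_r^*\min\big\{\operatorname{dist}(U),\sqrt{\sigma_r^*}\big\}.$$
This proves the theorem with $c_\delta=c\,\varepsilon^{5/2}$ and $C_\delta=C\varepsilon^{-8}$. ∎

## B Proof of Theorem 4

**The Ω-RIP condition.** The weights $w_{ij}=1+\delta\chi_i\chi_j$ lie in $[1-\delta,1+\delta]$, so Definition 1 holds for every $\Omega$.

**A spurious minimum of the expected loss.** Let $h(x)=\frac12\sum_{i,j}w_{ij}(x_ix_j-1)^2$ and $u=\sqrt\delta\,\chi$. For all $i,j$ we have $w_{ij}(u_iu_j-1)=-(1-\delta^2)$. Since $\mathbf 1^Tu=0$, the gradient of $h$ vanishes at $u$.

Expand $h$ around $u$ and drop the nonnegative quartic term. This gives
$$\begin{aligned}
h(u+v)-h(u)&\ge\delta n\|v\|^2+\delta(\chi^Tv)^2+(2\delta^2-1)(\mathbf 1^Tv)^2-4\sqrt n\,\|v\|^3\\
&\ge(2\delta-1)\,n\|v\|^2-4\sqrt n\,\|v\|^3 .
\end{aligned}$$
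Let $\mathcal B$ be the closed ball around $u$ of radius $(2\delta-1)\sqrt n/8$. On its boundary,
$$h\ge h(u)+(2\delta-1)^3n^2/128.$$

**Passing to the sampled problem.** For both regularizers, $g(u)=0$. For $x\in\mathcal B$ we have $\|x\|\le2\sqrt n$ and $|x_i|\le\sqrt{\rho_i(x)}+2$. The matrix $(\Xi_{ij}w_{ij})$ has operator norm at most $2\|\Xi\|_2$. Therefore
$$|F(xx^T)-h(x)|\le\|\Xi\|_2\Big(\sum_ix_i^4+2\|x\|^2+n\Big)\le\|\Xi\|_2\big(8\|\rho(x)\|^2+137n\big).$$

With probability at least $1-n^{-5}$, we have $\|\Xi\|_2\le Cn/\sqrt{np}$. If $C(\delta,\varepsilon)$ is large enough, this implies
$$8\|\Xi\|_2\le\varepsilon n=\lambda,\qquad274\,n\|\Xi\|_2<(2\delta-1)^3n^2/128 .$$
Every boundary point $x$ of $\mathcal B$ then satisfies
$$\ell(x)\ge h(x)-137n\|\Xi\|_2>h(u)+137n\|\Xi\|_2\ge\ell(u).$$
So $\ell$ has a local minimum in the interior of $\mathcal B$. This ball contains neither $\mathbf 1$ nor $-\mathbf 1$, so the minimum is spurious. ∎
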